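# With Saturated Scores, Denoising Implicit Variational Inference Ascends a Pseudoentropy Evidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Implicit Variational Inference (DIVI) trains a semi-implicit generator by inserting a learned score into the gradient of the evidence lower bound (ELBO). Its guarantee is informative only when that score is accurate in $L^2$, which efficient networks can fail to achieve. We identify an objective that the method ascends without this accuracy. Call a score *saturated* if its denoising residual is nearly uncorrelated with every bounded circuit of a polynomially larger size. We assume smoothness and moment bounds, one member of the variational family with an explicit density, and a saturated score of bounded gradient form for every member. We prove that the plug-in gradient of these scores is, up to inverse-polynomial error, the gradient of the *pseudo-ELBO*: the largest ELBO among distributions computationally indistinguishable from the generator's output. Neither log-concavity nor mixing is required. Projected DIVI then satisfies a stationarity bound in which excess denoising risk replaces the $L^2$ score error. If pseudorandom generators exist, the pseudo-ELBO can equal the log evidence while every ELBO in the family falls short by $\Omega(d)$ in dimension $d$. Under the same cryptographic assumption, saturation cannot be replaced by optimality: with the best score network of any sufficiently large polynomial size, unprojected DIVI can have no fixed point.

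## 1 Introduction

Variational inference approximates a posterior by maximizing the ELBO over a family of distributions. Semi-implicit families (Yin and Zhou, 2018) let an arbitrary network generate the parameters of a Gaussian. They are flexible and easy to sample, but their entropy gradient depends on an intractable marginal score.

Titsias and Ruiz (2019) estimate this score by sampling the latent variable given the output. Wang et al. (2026) introduced DIVI, which learns it by denoising score matching (Vincent, 2011). They bound the average squared ELBO gradient by an optimization term plus a multiple of the $L^2$ score error, and they note that finite networks may leave this error bounded away from zero.

Larger networks need not remove the error. Under standard hardness conjectures, distributions that are easy to sample can have scores that are hard to estimate (Montanari and Vu, 2025; Chewi et al., 2025). The plug-in direction may then be unrelated to the ELBO gradient, and it is unclear whether DIVI optimizes anything.

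In this paper, we answer this question using pseudoentropy (Håstad et al., 1999), which credits a distribution with the entropy of any distribution that efficient tests cannot tell apart from it. Our contributions are as follows.

- **The objective of DIVI.** Suppose the family is regular, has one explicit member, and admits saturated scores of bounded gradient form. Then line integrals of the plug-in gradient equal differences of the pseudo-ELBO, up to inverse-polynomial error (Theorem 4.3). Integrating the gradient therefore gives an evidence lower bound up to that error, even when the score is inaccurate.
- **Convergence without score accuracy.** Under the same assumptions, projected DIVI with bounded score residuals approaches stationarity of the pseudo-ELBO, up to mini-batch noise and the excess risk of the trained network (Theorem 4.4).
- **Separation and impossibility.** Assuming pseudorandom generators, the plug-in gradient can point toward a distribution indistinguishable from the posterior while the exact ELBO gradient points away (Proposition 6.1). Without saturation, optimal score networks can drive the generator around a cycle (Theorem 6.2). This holds for polynomial-size networks under the same assumption, and unconditionally for local networks on suitable graphs.

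## 2 Background

### 2.1 Semi-implicit Variational Family

Write $p(\mathcal D,z)=e^{-V(z)}$ for $z\in\mathbb R^d$, and let $\pi$ be the posterior. The ELBO of a distribution $\rho$ is
$$\mathcal L(\rho)=\log p(\mathcal D)-\mathrm{KL}(\rho\|\pi).$$
The variational distribution $q_\phi$ is the law of
$$z=h_\phi(u,\epsilon)=\mu_\phi(\epsilon)+\sigma_\phi(\epsilon)\odot u,$$
where $u\sim\mathcal N(0,I_d)$ and $\epsilon$ is independent of $u$ with a fixed law. We abbreviate $\mathcal L(\phi)=\mathcal L(q_\phi)$. The conditional score $t_\phi=\nabla_z\log q_\phi(z|\epsilon)$ is explicit and satisfies $\mathbb E[t_\phi\mid z]=\nabla\log q_\phi(z)$.

### 2.2 Denoising Implicit Variational Inference

DIVI fits a vector field $s$ using the loss $\mathcal J(\phi,s)=\mathbb E\|s(z)-t_\phi\|^2$. Its score error is
$$\mathcal E^2(\phi,s)=\mathbb E_{q_\phi}\|s-\nabla\log q_\phi\|^2=\mathcal J(\phi,s)-\mathcal J(\phi,\nabla\log q_\phi).$$
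The generator then moves along a mini-batch estimate of the plug-in gradient
$$g(\phi,s)=\mathbb E\big[(\partial_\phi h_\phi)^\top(-\nabla V(z)-s(z))\big].$$
This equals $\nabla\mathcal L(\phi)$ when $\mathcal E=0$.

## 3 Methodology

We describe the objective and the score relative to an efficient observer. A *circuit* is a straight-line program over the reals with gates $+$, $\times$, $1/x$, $\exp$, $\log$ and $\mathbf 1\{x>0\}$. Its size is its number of gates, and constants, including constant outputs, are free. Standard neural networks are circuits. Let $\mathcal C_S$ contain the $[-1,1]$-valued functions computed by circuits of size at most $S$.

**The pseudo-ELBO.** Define
$$\mathrm{adv}_S(\rho,\rho')=\sup_{F\in\mathcal C_S}|\mathbb E_\rho F-\mathbb E_{\rho'}F|,\qquad
\mathcal L_S(\phi)=\sup\{\mathcal L(\rho):\mathrm{adv}_S(\rho,q_\phi)\le1/S\}.$$
This is pseudoentropy measured relative to the posterior. It depends only on $q_\phi$ and the model, with no reference to a score network or a training path.

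**Saturated scores.** Define
$$\delta_S(\phi,s)=\sup_{F\in\mathcal C_S}\big\|\mathbb E[F(z)(t_\phi-s(z))]\big\|.$$
We call $s$ *$S$-saturated at $\phi$* if $\delta_S(\phi,s)\le1/S$. This is multiaccuracy (Hébert-Johnson et al., 2018) for the denoising regression. Saturation at one level implies saturation at every lower level.

**Proposition 3.1.** *We have $\mathcal L(\phi)\le\mathcal L_S(\phi)\le\log p(\mathcal D)$ and*
$$\mathrm{adv}_S(q_\phi,\pi)\le1/S+\sqrt{2\big(\log p(\mathcal D)-\mathcal L_S(\phi)\big)}.$$
*If $\mathcal J(\phi,s)<\infty$, then*
$$\delta_S(\phi,s)^2\le\mathcal J(\phi,s)-\inf_{F\in\mathcal C_S,\ v\in\mathbb R^d}\mathcal J(\phi,s+vF)\le\mathcal E^2(\phi,s).$$

Thus a nearly tight pseudo-ELBO gives nearly correct posterior expectations for all tests in $\mathcal C_S$. A score is $S$-saturated whenever no additional bounded unit of size $S$ lowers its loss by more than $S^{-2}$. Sufficiently accurate scores are saturated, and Section 6.1 gives saturated scores with $\mathcal E^2=\Omega(d)$.

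## 4 Theoretical Analysis

One number $K\ge\max\{d,2\}$ bounds all problem constants. The parameters lie in a closed convex set $\Phi$ of diameter at most $K$. Derivatives are measured in operator norm.

**Assumption 1.** The gradient $\nabla V$ is $K$-Lipschitz, $V$ has a circuit of size $K$, and $\mathbb E_{q_\phi}\|\nabla V\|^4\le K$ on $\Phi$.

**Assumption 2.** The maps $\phi\mapsto\mu_\phi(\epsilon),\sigma_\phi(\epsilon)$ are twice continuously differentiable, and the entries of $\sigma_\phi$ lie in $[1/K,K]$. Uniformly on $\Phi$, the quantities $\mathbb E\|\partial_\phi\mu_\phi\|^4$, $\mathbb E\|\partial_\phi\sigma_\phi\|^4$, $\mathbb E\|\partial_\phi^2\mu_\phi\|$ and $\mathbb E\|\partial_\phi^2\sigma_\phi\|$ are at most $K$. For some $\phi_\circ\in\Phi$, the function $\log q_{\phi_\circ}$ has a circuit of size $K$ and $\mathbb E_{q_{\phi_\circ}}\log^2(q_{\phi_\circ}/\pi)\le K$.

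The natural choice of $\phi_\circ$ has zero output weights, so that $q_{\phi_\circ}$ is Gaussian. Training need not start there.

Let $\mathcal A$ contain the functions $a:\mathbb R^d\to[-K,K]$ such that $\|\nabla a\|\le K$, $\nabla a$ is $K$-Lipschitz, and $a$ and $\nabla a$ have circuits of size $K$. Put $s_a=-\nabla V+\nabla a$.

**Assumption 3 (saturation at level $S$).** For each $\phi\in\Phi$ there is $a_\phi\in\mathcal A$, chosen measurably, such that $s_{a_\phi}$ is $S$-saturated at $\phi$.

We write $g^*(\phi)=g(\phi,s_{a_\phi})$. The assumption does not say that the density proportional to $e^{-V+a_\phi}$ resembles $q_\phi$. It may have different mode weights or remote extra modes, and chains targeting it may mix arbitrarily slowly.

Assumptions 1 and 2 hold throughout this section, and $c_1,c_2,c$ are sufficiently large absolute constants. Although we assume no continuity of $\phi\mapsto a_\phi$, saturation forces approximate continuity of $g^*$.

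**Lemma 4.1.** *Under saturation at a level $S\ge K^{c_1}$,*
$$\|g^*(\phi')-g^*(\phi)\|\le K^{c_1}\big(\|\phi'-\phi\|+S^{-1/2}\big).$$

The central step carries an indistinguishable distribution along a parameter path while controlling its true ELBO.

**Proposition 4.2.** *Let $M\ge K$ and assume saturation at level $M^{c_2}$. For every path $\gamma$ in $\Phi$ from $\phi$ to $\phi'$ consisting of at most two segments,*
$$\mathcal L_M(\phi')\ge\mathcal L_{M^{c_2}}(\phi)+\int_\gamma g^*\cdot d\phi-\frac1M.$$

The proof runs Metropolis chains for the successive energies $V-a_\phi$. Saturation makes $q_\phi$ appear stationary to efficient tests. A variance argument shows that the chain smooths these tests within each conditional Gaussian, which suffices to follow the generator without mixing between modes.

Applying the proposition from $\phi_\circ$ to $\phi$ constructs an indistinguishable distribution with a large ELBO. Applying it backward shows that no indistinguishable distribution does appreciably better. Together these bounds give our main result.

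**Theorem 4.3.** *Let $S\ge K^c$ and assume saturation at level $S^c$. Set $L=K^c$ and $\zeta=K^cS^{-1/c}$. Then, for all $\phi,\phi'\in\Phi$,*
$$\Big|\mathcal L_S(\phi)-\mathcal L(\phi_\circ)-\int_{[\phi_\circ,\phi]}g^*\cdot d\phi\Big|\le\zeta,\tag{1}$$
$$\big|\mathcal L_S(\phi')-\mathcal L_S(\phi)-\langle g^*(\phi),\phi'-\phi\rangle\big|\le\frac L2\|\phi'-\phi\|^2+\zeta.\tag{2}$$

Any inverse-polynomial $\zeta$ is obtained with polynomial $S$. Inequality (2) says that the pseudo-ELBO is smooth with gradient $g^*$, up to $\zeta$. Inequality (1) evaluates it using only samples and plug-in gradients. Neither bound involves $\mathcal E$.

We next consider training. At iteration $n$, any procedure may supply a network $s_{\psi_n}=-\nabla V+f_n$, where $f_n$ has a circuit of size $K$ and $\|f_n\|\le K$ everywhere. The field $f_n$ need not be a gradient. Let $\hat g_n$ estimate $g(\phi_n,s_{\psi_n})$ from $N$ fresh samples, and update
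$$\phi_{n+1}=\mathrm{Proj}_\Phi(\phi_n+\eta\hat g_n).$$
We measure stationarity by the gradient mapping $\Gamma(\phi)=[\mathrm{Proj}_\Phi(\phi+\eta g^*(\phi))-\phi]/\eta$, which equals $g^*(\phi)$ when the projection is inactive. The excess risk is
$$\mathcal X_n=\Big(\mathcal J(\phi_n,s_{\psi_n})-\inf_{a\in\mathcal A}\mathcal J(\phi_n,s_a)\Big)_+.$$

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3, let $J=\sup_\phi\mathbb E\|\partial_\phi h_\phi\|^2$ and $\Delta_0=\log p(\mathcal D)-\mathcal L_S(\phi_0)$. If $\eta\le1/(2L)$, then*
$$\frac1T\sum_{n=0}^{T-1}\mathbb E\|\Gamma(\phi_n)\|^2\le\frac{8\Delta_0}{\eta T}+\frac{6JK^2}N+\frac{6J}T\sum_{n=0}^{T-1}\mathbb E\mathcal X_n+\frac{14\zeta}\eta.$$

The corresponding bound of Wang et al. (2026) contains $\mathcal E^2(\phi_n,s_{\psi_n})$ where ours contains $\mathcal X_n$. Always $\mathcal X_n\le\mathcal E^2(\phi_n,s_{\psi_n})$. Moreover, $\mathcal X_n$ vanishes once training matches the best network in $\mathcal A$, however far that network is from the true score. All proofs are in Appendix A.

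## 5 Related Work

**Inference with learned scores.** Besides Wang et al. (2026), Zhang et al. (2024) analyze a denoising functional gradient flow, and Ilin et al. (2025) analyze deterministic score-based sampling. These guarantees pass through a small $L^2$ score error. Yu et al. (2026) avoid the marginal score by using a kernel Stein objective. Montanari and Vu (2025) show, under an information–computation gap conjecture, that nearly optimal efficient denoisers can make diffusion samplers fail. Our negative result concerns the training dynamics of a generator.

**Computational entropy.** Pseudoentropy is due to Håstad et al. (1999). Vadhan and Zheng (2012) characterize the conditional pseudoentropy of a variable with polynomially many values by hardness of prediction. Summing over coordinates gives the next-block pseudoentropy of Haitner et al. (2010), which depends on their order and can exceed the pseudoentropy of the whole vector. That order dependence is the idea behind Theorem 6.2. Dwork et al. (2021) relate multiaccuracy to indistinguishability of outcomes. Arora et al. (2017) and Chen et al. (2022) show that generators can fool bounded discriminators while remaining statistically far from their target.

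**Proof techniques.** We use the hybrid argument (Yao, 1982) and a sequence of annealed kernels as in Neal (2001). Guo et al. (2025) showed that annealed Langevin dynamics with exact scores follows a path of finite action without isoperimetry, which suggested Proposition 4.2. The projected-gradient calculation follows Ghadimi et al. (2016). Our local counterexample uses the parity map of Ornstein and Weiss (1987).

## 6 Examples

Here a *pseudorandom generator* is a sequence of polynomial-size circuits $G:\{\pm1\}^k\to\{\pm1\}^m$, with $m=k^4$, whose output on uniform $\epsilon$ satisfies $\mathrm{adv}_S(G(\epsilon),\mathrm{Unif})\le1/S$ for every polynomial $S$ and all large $k$. For Boolean circuits, such generators follow from nonuniformly secure one-way functions (Håstad et al., 1999). When we invoke one, we assume security against the real circuits of Section 3.

### 6.1 The two objectives can disagree

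Let $d=m$, let $\pi=\big(\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)\big)^{\otimes d}$, and take $z=\phi G(\epsilon)+u$ with $\Phi=[0,2]$.

**Proposition 6.1.** *Let $G$ be a pseudorandom generator. There is a fixed polynomial $K$ such that Assumptions 1–3 hold at every polynomial level $S$, for all large $k$. For an absolute constant $\kappa>0$:*

1. *$\mathcal L_S(1)=\log p(\mathcal D)$, whereas $\mathcal L(\phi)\le\log p(\mathcal D)-\kappa d$ throughout $\Phi$.*
2. *$g^*(\phi)=d\,r(\phi)+o(1)$, where $r$ is independent of $d$, positive on $(0,1)$ and negative on $(1,2]$. In contrast, $\mathcal L'(\phi)\le-\kappa\phi d+2k/\phi$ for $\phi>0$.*
3. *$\mathcal E^2(\phi,s_{a_\phi})=\Omega(d)$ for each fixed $\phi>0$.*

The plug-in gradient points toward $\phi=1$, where the output is indistinguishable from the posterior. Every stationary point of the exact ELBO has $\phi=o(1)$, where each coordinate has about half its posterior variance.

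### 6.2 Optimal networks can drive a cycle

One might hope that the best network of a sufficiently large size always yields an objective. The next theorem rules this out.

**Theorem 6.2.** *Let $\pi=\mathcal N(0,I_d)$. In each setting below there is a generator with $\sigma\equiv1$, smooth and $1$-periodic in a scalar $\phi$, such that*
$$g(\phi,s)\ge\kappa d\qquad\text{for every }\phi\in\mathbb R,$$
*where $\kappa>0$ is absolute. Assumptions 1 and 2 hold on $[0,1]$ with polynomial $K$.*

*(a) Assume a pseudorandom generator exists. Let $S$ be any polynomial above a fixed one, and let $d=k^4+k+1$ be large. The score is $s(z)=D(z)-z$, where $D$ is any circuit of size at most $S$ whose loss at $\phi$ is within $1$ of the infimum over such circuits. The generator does not depend on $S$.*

*(b) Let $R\ge1$. The coordinates carry a suitable graph whose degree is bounded by an absolute constant. The score minimizes $\mathcal J(\phi,\cdot)$ over all fields whose $i$th coordinate depends only on coordinates within distance $R$ of $i$. No hardness assumption is needed.*

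Since $q_{\phi+1}=q_\phi$, this direction is not the derivative of any functional of $q_\phi$, and unprojected DIVI has no fixed point. The generator amplifies pseudorandom coordinates while their seed is hidden, which the denoiser counts as an entropy gain. It then reveals the seed and shrinks those coordinates, which the denoiser counts as almost no loss.

## 7 Conclusion

For regular families with an explicit member and saturated scores of bounded gradient form, the DIVI direction is the gradient of the pseudo-ELBO up to inverse-polynomial error. A large score error can therefore reflect a change to a tighter evidence bound. Optimality within a fixed network class does not ensure that any objective exists.

The analysis has limitations. Saturation is an assumption at inverse-polynomial precision, and we have not established it for generators trained in practice. The saturated reference must be a gradient field, although the trained network need not be. The polynomial exponents are large, and Theorem 4.4 gives stationarity rather than global optimality.

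## A Proofs of Propositions

Throughout, $C$ denotes a quantity bounded by an absolute power of $K$, which may change between lines. Unprimed objects refer to $\phi$, primed objects refer to $\phi'$, and $\Delta=\|\phi'-\phi\|\le K$. In A.7 and A.8, primes denote derivatives instead.

Assumption 2 gives $\mathbb E\|\partial h\|^4\le C$ and $\mathbb E\|\partial^2h\|\le C$. Integrating along $[\phi,\phi']$ yields
$$\|h'-h\|_{L^4}\le C\Delta,\qquad\mathbb E\|\partial h'-\partial h\|\le C\Delta,\qquad\mathbb E\|h'-h-\partial h\,(\phi'-\phi)\|\le C\Delta^2.\tag{3}$$
The same bounds hold for $\mu$ and $\sigma$.

Let $\nu=q_\phi(z|\epsilon)$ be the joint density of $(\epsilon,z)$ relative to the law of $\epsilon$ times Lebesgue measure. Along the segment, parametrized by $\theta\in[0,1]$,
$$\partial_\theta\nu^{1/4}=\tfrac14\nu^{1/4}\sum_i\frac{u_i\,\partial_\theta\mu_i+(u_i^2-1)\,\partial_\theta\sigma_i}{\sigma_i},\qquad u_i=\frac{z_i-\mu_i}{\sigma_i}.$$
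This has $L^4$ norm at most $C\Delta$. Minkowski's inequality gives
$$\|(\nu')^{1/4}-\nu^{1/4}\|_{L^4}\le C\Delta.\tag{4}$$

### A.1 Proof of Proposition 3.1

The first bounds hold because $q_\phi$ is feasible and KL is nonnegative. For any feasible $\rho$, Pinsker's inequality gives $\mathrm{adv}_S(q_\phi,\pi)\le1/S+\sqrt{2\mathrm{KL}(\rho\|\pi)}$. Take the infimum over $\rho$.

For $F\in\mathcal C_S$ and $v=\mathbb E[F(t_\phi-s)]$,
$$\mathcal J(\phi,s)-\mathcal J(\phi,s+vF)=2\|v\|^2-\|v\|^2\mathbb EF^2\ge\|v\|^2.$$
No modification can lower the loss by more than $\mathcal E^2$, since the true score minimizes it. ∎

### A.2 Proof of Lemma 4.1

Write $a=a_\phi$, $a'=a_{\phi'}$ and $b=\nabla a'-\nabla a$. Set $A^2=\mathbb E_q\|b\|^2+\mathbb E_{q'}\|b\|^2$. Each $b_i/(2K)$ lies in $\mathcal C_S$, so
$$|\mathbb E_\nu[b\cdot(t-s_a)]|+|\mathbb E_{\nu'}[b\cdot(t'-s_{a'})]|\le C/S.$$
Since $b=s_{a'}-s_a$, it follows that
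$$\mathbb E_{q'}\|b\|^2\le\mathbb E_{\nu'}[b\cdot(t'-t)]+(\mathbb E_{\nu'}-\mathbb E_\nu)[b\cdot(t-s_a)]+C/S.\tag{5}$$

Coordinatewise,
$$t-t'=\frac{\mu-\mu'}{\sigma^2}+(\mu'-z)\Big(\frac1{\sigma^2}-\frac1{(\sigma')^2}\Big).$$
Hence $\|t-t'\|_{L^4(\nu')}\le C\Delta$, and the first term of (5) is at most $C\Delta A$. It also follows that $t-s_a$ has $L^4$ norm at most $C$ under both $\nu$ and $\nu'$.

For the second term, use
$$|\nu'-\nu|\le4\,|(\nu')^{1/4}-\nu^{1/4}|\,(\nu+\nu')^{3/4}.$$
Hölder's inequality with exponents $(4,4,2)$ and (4) bound this term by $C\Delta A$ as well. Adding the symmetric inequality gives $A^2\le C\Delta A+C/S$, so $A\le C(\Delta+S^{-1/2})$.

Finally, $g^*(\phi)=-\mathbb E[(\partial h)^\top\nabla a(h)]$. Replacing $\phi$ by $\phi'$ with $a$ fixed changes this by at most $C\Delta$, by (3). Replacing $a$ by $a'$ then changes it by at most $CA$. ∎

### A.3 Three Estimates for Tests

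A *mixed test of size $S$* is a function $f(z)=\mathbb EF(z)$, where $F$ is a jointly measurable random element of $\mathcal C_S$. Bounds on $\mathrm{adv}_S$ and $\delta_S$ extend to mixed tests by averaging. Two independent copies of $F$ show that $f^2$ is a mixed test of size $2S+1$.

Define the seminorm $v_\phi(f)=\big(\mathbb E\,\mathrm{Var}_\nu(f(z)\mid\epsilon)\big)^{1/2}$.

**Lemma A.1.** *If $|f|\le1$, then $|\mathbb E_{q'}f-\mathbb E_qf|\le C\Delta\,v_\phi(f)+C\Delta^4$.*

*Proof.* Put $x=(\nu'/\nu)^{1/4}-1$ and $\bar f=f-\mathbb E_\nu[f\mid\epsilon]$. The law of $\epsilon$ is fixed, so
$$\mathbb E_{q'}f-\mathbb E_qf=\mathbb E_\nu\big[((1+x)^4-1)\bar f\big].$$
We have $|(1+x)^4-1|\le15(|x|+x^4)$ and $|\bar f|\le2$. By (4), $\mathbb E_\nu x^4\le C\Delta^4$. Apply Cauchy–Schwarz to the term containing $|x|$. ∎

Fix $a\in\mathcal A$ and $\lambda\le1/K$, and let $U=V-a$. Let $P$ be the Metropolis kernel that proposes $y'=y+\lambda\xi$, with $\xi\sim\mathcal N(0,I)$, and accepts with probability $\alpha=\min\{1,e^{U(y)-U(y')}\}$. With its randomness fixed, one transition is a circuit of size $O(K)$. Applying $P$ therefore adds $O(K)$ to the size of a mixed test.

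**Lemma A.2.** *For a mixed test $f$ of size $S$, we have $|\mathbb E_q(Pf-f)|\le\delta_{2S+O(K)}(\phi,s_a)$.*

*Proof.* The density $q$ is positive and continuously differentiable. Put $r=qe^U$ and $m(y,y')=\min\{e^{-U(y)},e^{-U(y')}\}$. Symmetry of the proposal gives
$$\mathbb E_q(Pf-f)=-\tfrac12\mathbb E_\xi\int\big(r(y')-r(y)\big)\,m(y,y')\,\big(f(y')-f(y)\big)\,dy.$$
Integrate $\nabla r=r(\nabla\log q-s_a)$ from $y$ to $y'$, and change variables to $z=y+\theta\lambda\xi$, with $\theta$ uniform on $[0,1]$. This gives the identity
$$\mathbb E_q(Pf-f)=-\frac\lambda2\,\mathbb E_{\xi,\theta}\Big[\xi\cdot\mathbb E_{z\sim q}\big[w(z)\big(f(y')-f(y)\big)(\nabla\log q-s_a)(z)\big]\Big],$$
where $y=z-\theta\lambda\xi$, $y'=y+\lambda\xi$ and $w(z)=e^{U(z)}m(y,y')$.

Because $\nabla U$ is $2K$-Lipschitz, $0\le w\le\bar w:=e^{K\lambda^2\|\xi\|^2/4}$. For fixed $(\xi,\theta)$, the function $w(z)(f(y')-f(y))/(2\bar w)$ is a mixed test of size $2S+O(K)$. The absolute value of the display is thus at most $\lambda\mathbb E[\|\xi\|\bar w]\,\delta_{2S+O(K)}$.

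Finally, $\mathbb E\bar w^2\le(1-1/K)^{-d/2}\le2$, so $\lambda\mathbb E[\|\xi\|\bar w]\le\sqrt{2d}/K\le1$. Together with $\mathbb E_q\|\nabla\log q-s_a\|<\infty$, this also justifies the exchanges of integrals. ∎

**Lemma A.3.** *Suppose $\tau=\lambda^{-4}$ is an integer, and let $Q=\tau^{-1}\sum_{j=1}^\tau P^j$. If $f$ is a mixed test of size $S$, then $Qf$ is a mixed test of size $S+O(K\tau)$. If also $\delta_{4S+O(K\tau)}(\phi,s_a)\le\lambda^5$, then*
$$|\mathbb E_q(Qf-f)|\le\lambda,\qquad v_\phi(Qf)\le C\lambda.$$

*Proof.* The size bound follows by composing transitions. Put $f_j=P^jf$. Summing Lemma A.2 over the $f_j$ proves the first inequality.

Let $W_j=P(f_j^2)-f_{j+1}^2$ be the one-step variance. Lemma A.2 applied to $f_j^2$ gives $\mathbb E_qW_j\le\mathbb E_qf_j^2-\mathbb E_qf_{j+1}^2+\lambda^5$. Hence
$$\frac1\tau\sum_{j=0}^{\tau-1}\mathbb E_qW_j\le2\lambda^4.\tag{6}$$

Let $Hf(y)=\mathbb Ef(y+\lambda\xi)$. For $y\sim q$, smoothness and Assumption 1 give $\mathbb E|U(y')-U(y)|^4\le C\lambda^4$. Since $1-\alpha\le|U(y')-U(y)|$, we obtain
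$$\|Pf_j-Hf_j\|_{L^2(q)}\le C\lambda,\qquad\mathbb P(\alpha<\tfrac12)\le C\lambda^4.$$
Gaussian integration by parts and Cauchy–Schwarz yield
$$\lambda^2\|\nabla Hf_j(y)\|^2\le\mathbb E_\xi\big(f_j(y')-Pf_j(y)\big)^2\le2W_j(y)+4\,\mathbb P_\xi(\alpha<\tfrac12).$$
The last step uses $W_j(y)\ge\mathbb E_\xi[\alpha\,(f_j(y')-Pf_j(y))^2]$.

The Gaussian Poincaré inequality, conditional on $\epsilon$, gives $v_\phi(Hf_j)^2\le K^2\mathbb E_q\|\nabla Hf_j\|^2$. Therefore
$$v_\phi(f_{j+1})\le C\lambda+\frac K\lambda\big(2\mathbb E_qW_j+C\lambda^4\big)^{1/2}.$$
Average over $j$, using the triangle inequality for $v_\phi$, Jensen's inequality and (6). ∎

### A.4 Proof of Proposition 4.2

Divide the path into an even number $T$ of steps $\phi_0,\dots,\phi_T$, each of length at most $2K/T$, with the corner as a division point. All constants $C$ below are independent of $T$. We may therefore choose $T\ge K$, bounded by an absolute power of $M$, so that the final errors $C/T$ are at most $1/M$.

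Set $\lambda=T^{-3}$. Write $q_n=q_{\phi_n}$ and $a_n=a_{\phi_n}$, and let $Q_n$ be the kernel of Lemma A.3 for $a_n$. Every test used below has size $O(M+KT^{13})$. Choose $c_2$ so that $M^{c_2}$ exceeds this size, $T^{15}$ and $K^{c_1}$.

Take any $\rho_0$ with finite ELBO and $\mathrm{adv}_{M^{c_2}}(\rho_0,q_0)\le M^{-c_2}$. Define $\rho_n=\rho_{n-1}Q_n$.

**Indistinguishability.** Fix $n$ and $F\in\mathcal C_{M+1}$. Define $f_n=F$ and $f_{j-1}=Q_jf_j$, so that $\mathbb E_{\rho_n}F=\mathbb E_{\rho_0}f_0$. We have
$$\mathbb E_{q_{j-1}}f_{j-1}-\mathbb E_{q_j}f_j=(\mathbb E_{q_{j-1}}-\mathbb E_{q_j})Q_jf_j+\mathbb E_{q_j}(Q_jf_j-f_j).$$
Apply Lemmas A.1 and A.3 with base point $\phi_j$. The right side has absolute value at most $C\lambda/T+C/T^4+\lambda\le C/T^3$. Summing over $j$ and including the initial error gives
$$\mathrm{adv}_{M+1}(\rho_n,q_n)\le C/T^2\qquad(0\le n\le T).\tag{7}$$

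**Entropy.** The kernel $Q_n$ preserves $\pi_n\propto\pi e^{a_n}$. Data processing gives $\mathrm{KL}(\rho_n\|\pi_n)\le\mathrm{KL}(\rho_{n-1}\|\pi_n)$. The normalizing constant cancels, leaving
$$\mathcal L(\rho_n)-\mathcal L(\rho_{n-1})\ge\mathbb E_{\rho_{n-1}}a_n-\mathbb E_{\rho_n}a_n.$$
Since $a_n/K\in\mathcal C_{M+1}$, (7) lets us replace each $\rho$ on the right by the corresponding $q$, at cost $C/T^2$. Taylor expansion at $\phi_n$, using (3), then gives
$$\mathcal L(\rho_n)-\mathcal L(\rho_{n-1})\ge\langle g^*(\phi_n),\phi_n-\phi_{n-1}\rangle-C/T^2.$$
By Lemma 4.1, the sum of these inner products is within $C/T$ of the line integral. Thus
$$\mathcal L(\rho_T)\ge\mathcal L(\rho_0)+\int_\gamma g^*\cdot d\phi-1/M.$$
By (7), $\rho_T$ is feasible for $\mathcal L_M(\phi')$. Take the supremum over $\rho_0$. ∎

### A.5 Proof of Theorem 4.3

Put $M=S^{1/c_2}$. Taking $c$ large makes $M$ exceed any required absolute multiple of $K$.

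We first bound the pseudo-ELBO at $\phi_\circ$. Let $\ell=\log(q_{\phi_\circ}/\pi)$, and let $\ell_b$ be $\ell$ clipped to $[-b,b]$, with $b=\sqrt M$. Then $\ell_b/b\in\mathcal C_M$, $\ell-\ell_b\le\ell^2/b$ and $\mathbb E_\pi e^{\ell_b}\le1+e^{-b}$. For any $\rho$ feasible for $\mathcal L_M(\phi_\circ)$, the variational formula for KL gives
$$\mathrm{KL}(\rho\|\pi)\ge\mathbb E_\rho\ell_b-\log\mathbb E_\pi e^{\ell_b}\ge\mathrm{KL}(q_{\phi_\circ}\|\pi)-\frac Kb-\frac bM-e^{-b}.$$
Consequently,
$$\mathcal L_M(\phi_\circ)\le\mathcal L(\phi_\circ)+(K+2)/\sqrt M.\tag{8}$$

Let $\gamma$ join $\phi_\circ$ to $\phi$ with at most two segments, and put $I=\int_\gamma g^*\cdot d\phi$. Proposition 4.2 with parameter $S$ gives
$$\mathcal L_S(\phi)\ge\mathcal L(\phi_\circ)+I-1/S.$$
The same proposition with parameter $M$, on the reversed path, gives
$$\mathcal L_M(\phi_\circ)\ge\mathcal L_S(\phi)-I-1/M.$$
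Together with (8), these imply
$$|\mathcal L_S(\phi)-\mathcal L(\phi_\circ)-I|\le(K+3)/\sqrt M,\tag{9}$$
which proves (1) for large $c$.

Subtract (9) for the path $\phi_\circ\to\phi$ from (9) for the path $\phi_\circ\to\phi\to\phi'$. The difference $\mathcal L_S(\phi')-\mathcal L_S(\phi)$ is within $2(K+3)/\sqrt M$ of the integral over $[\phi,\phi']$. By Lemma 4.1, that integral is within $C\Delta^2+CS^{-1/2}$ of $\langle g^*(\phi),\phi'-\phi\rangle$. Enlarging $c$ proves (2). ∎

### A.6 Proof of Theorem 4.4

Condition on $(\phi_n,\psi_n)$, and write $s=s_{\psi_n}$ and $s^*=s_{a_{\phi_n}}$. Each coordinate of $(s-s^*)/(2K)$ is a test of size $O(K)$. Hence
$$\mathbb E\|s-s^*\|^2=\mathcal J(\phi_n,s)-\mathcal J(\phi_n,s^*)+2\mathbb E[(s-s^*)\cdot(t-s^*)]\le\mathcal X_n+4KdS^{-c}.$$
Let $e_n=\hat g_n-g^*(\phi_n)$. By Cauchy–Schwarz, its squared conditional mean is at most $J\,\mathbb E\|s-s^*\|^2$. Its conditional variance is at most $JK^2/N$. For large $c$, therefore,
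$$\mathbb E\|e_n\|^2\le JK^2/N+J\,\mathbb E\mathcal X_n+\zeta.\tag{10}$$

Put $\hat\Gamma_n=(\phi_{n+1}-\phi_n)/\eta$. Projection onto a convex set gives $\langle\hat g_n,\hat\Gamma_n\rangle\ge\|\hat\Gamma_n\|^2$ and $\|\hat\Gamma_n-\Gamma(\phi_n)\|\le\|e_n\|$. By (2), Young's inequality and $\eta L\le1/2$,
$$\mathcal L_S(\phi_{n+1})\ge\mathcal L_S(\phi_n)+\frac\eta4\|\hat\Gamma_n\|^2-\frac\eta2\|e_n\|^2-\zeta.$$
Sum over $n$, using $\mathcal L_S\le\log p(\mathcal D)$ and $\|\Gamma(\phi_n)\|^2\le2\|\hat\Gamma_n\|^2+2\|e_n\|^2$. This yields
$$\frac1T\sum_n\|\Gamma(\phi_n)\|^2\le\frac{8\Delta_0}{\eta T}+\frac6T\sum_n\|e_n\|^2+\frac{8\zeta}\eta.$$
Take expectations, and apply (10) and $\eta\le1$. ∎

### A.7 Proof of Proposition 6.1

For a uniform sign $Y$ and $z=xY+u$ in one dimension, $\mathbb E[Y\mid z]=\tanh(xz)$. Write
$$e(x)=\mathbb E(Y-\tanh(xz))^2=\mathbb E[Y(Y-\tanh(xz))]\in(0,1].$$
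By symmetry, both expectations are unchanged by conditioning on $Y$.

**Assumptions.** Up to a constant, $V(z)=\sum_iV_1(z_i)$ with $V_1(x)=x^2/2-\log\cosh x$. Take $\phi_\circ=0$ and
$$a_\phi(z)=\chi\Big(\sum_i\big[\log\cosh(\phi z_i)-\log\cosh z_i\big]\Big).$$
Here $\chi$ is odd and equals the identity on $[-4d,4d]$, and its derivative falls linearly to zero on $[4d,4d+1]$ and then stays zero. All regularity conditions hold with a fixed polynomial $K$.

The argument of $\chi$ has absolute value at most $\sum_i|z_i|$, which is at most $4d$ unless $\|u\|>2\sqrt d$. That event has probability at most $e^{-d/2}$, and the cutoff changes the gradient by at most $3\sqrt d$. We may thus compute with $s(z)=-z+\phi\tanh(\phi z)$, at exponentially small cost.

For $z=\phi y+u$, the residual is $t-s=\phi(y-\tanh(\phi z))$, whose coordinates are bounded by $4$. If $y$ is uniform, it is uncorrelated with every $F(z)$. For fixed $u$, each coordinate of $F(z)(t-s)/4$ is a test of $y$ of size $S+O(d)$. Pseudorandomness therefore gives saturation at every polynomial level.

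**Part 1.** Fixing $u$ also shows that $\pi$ is feasible for $\mathcal L_S(1)$. Let $I(\phi)\le k\log2$ be the mutual information between $\epsilon$ and $z$. Then
$$\mathrm{KL}(q_\phi\|\pi)=\mathbb E\,\mathrm{KL}\big(\mathcal N(\phi G(\epsilon),I_d)\,\|\,\pi\big)-I(\phi)\ge\kappa d$$
for large $k$. Indeed, the marginal of $\pi$ is not Gaussian, so its divergence from $\mathcal N(x,1)$ is bounded below on $|x|\le2$.

**Part 2.** Symmetry gives the stated formula with
$$r(\phi)=\mathbb E_{x\sim\mathcal N(\phi,1)}[\tanh x-\phi\tanh(\phi x)].$$
The integrand is odd and has the sign of $1-\phi$ for $x>0$. For $\phi>0$, the density is larger at $x>0$ than at $-x$, which proves the sign claims.

Let $\mathsf m(\phi)=\mathbb E\|G-\mathbb E[G\mid z]\|^2$. The identity of Guo et al. (2005) states that $I'(\phi)=\phi\,\mathsf m(\phi)$. Since $\mathsf m$ is nonincreasing, $\phi^2\mathsf m(\phi)\le2I(\phi)\le2k$. Using $V_1''=\tanh^2$, we obtain
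$$\mathcal L'(\phi)=-d\int_0^\phi\mathbb E\tanh^2(x+u_1)\,dx+I'(\phi)\le-\kappa\phi d+2k/\phi.$$

**Part 3.** The loss of $s$ is $d\phi^2e(\phi)$, while the loss of the true score is $\phi^2\mathsf m(\phi)\le2k$. ∎

### A.8 Proof of Theorem 6.2

**Construction.** Fix smooth $1$-periodic functions $\alpha,\beta:\mathbb R\to[0,1]$ such that, over the four quarters of $[0,1]$, the pair $(\alpha,\beta)$ traverses the edges
$$(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0).$$
Define $\Lambda(0)=0$, with $\Lambda'=\alpha'\alpha\,e(\alpha)$ on the first quarter of each period and $\Lambda'=0$ elsewhere. Put $\kappa_0=\int_0^1xe(x)\,dx\in(0,\frac12]$. Then $\Lambda(\phi)-\kappa_0\phi$ is periodic and has absolute value at most $\frac12$.

Given $G:\{\pm1\}^k\to\{\pm1\}^m$ and $B\ge1$ with $kB^2\le m$, set $d=m+k+1$ and
$$\mu_\phi(\epsilon)=\big(\alpha G(\epsilon),\ B\beta\epsilon,\ \omega\big),\qquad\omega=\sqrt{m(10-\alpha^2+2\Lambda-2\kappa_0\phi)-kB^2\beta^2}.$$
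We have $\omega^2\ge7m$ and $\omega'=O(\sqrt m)$. The generator is smooth and periodic, and $q_0$ is Gaussian. Assumptions 1 and 2 follow.

Write $D(z)=z+s(z)=(D_1,D_2,D_3)$ in the same blocks, so that $\mathcal J=\mathbb E\|D-\mu\|^2$ and $g=-\mathbb E[\mu'\cdot D]$. Since $\mu'\cdot\mu=m(\Lambda'-\kappa_0)$,
$$g=m\kappa_0-m\Lambda'+\alpha'\,\mathbb E[G\cdot(\alpha G-D_1)]+B\beta'\,\mathbb E[\epsilon\cdot(B\beta\epsilon-D_2)]+\omega'\,\mathbb E[\omega-D_3].\tag{11}$$
Both network classes allow an output to be replaced by a constant. Near-optimality thus gives $\mathbb E\|B\beta\epsilon-D_2\|^2\le kB^2+1$ and $\mathbb E(\omega-D_3)^2\le1$. The last two terms of (11) total $O(kB^2+\sqrt m)$. The term containing $\alpha'$ matters only on the first and third quarters.

**Part (a).** Let $G$ be the pseudorandom generator and $B=\sqrt k$, so that $kB^2=\sqrt m$.

On the third quarter, the signs of the second block recover $\epsilon$ except with probability $ke^{-k/2}$. A circuit of fixed polynomial size can then compute $\mu$, with loss $o(1)$. Hence $\mathcal J\le2$, and the term containing $\alpha'$ is $O(\sqrt m)$.

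On the first quarter, let $D_1^*$ apply $x\mapsto\alpha\tanh(\alpha x)$ to the first block. The denoiser $(D_1^*,0,\omega)$ has loss $m\alpha^2e(\alpha)$. Let $\bar D_1$ be $D_1$ clipped to $[-\alpha,\alpha]^m$. Projection onto this cube gives
$$\mathbb E\|D_1-\bar D_1\|^2+\mathbb E\|\bar D_1-\alpha G\|^2\le m\alpha^2e(\alpha)+1.\tag{12}$$
Write $\mathbb E_Y$ for expectation when $G(\epsilon)$ is replaced everywhere by uniform $Y$. For fixed $u$, both $\|\bar D_1-\alpha G\|^2$ and $G\cdot(\alpha G-\bar D_1)$ are polynomial-size functions of $G$, bounded by $4m$. Their expectations therefore change by at most $1$ under this replacement.

For uniform $Y$, the function $D_1^*$ is the conditional mean of $\alpha Y$, so
$$\mathbb E_Y\|\bar D_1-\alpha Y\|^2=m\alpha^2e(\alpha)+\mathbb E_Y\|\bar D_1-D_1^*\|^2.$$
With (12), this gives $\mathbb E\|D_1-\bar D_1\|^2+\mathbb E_Y\|\bar D_1-D_1^*\|^2\le2$. By Cauchy–Schwarz,
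$$\mathbb E[G\cdot(\alpha G-D_1)]=\mathbb E_Y[Y\cdot(\alpha Y-D_1^*)]+O(\sqrt m)=m\alpha e(\alpha)+O(\sqrt m).$$
This cancels $m\Lambda'$ in (11). Thus $g=m\kappa_0+O(\sqrt m)$ for every $\phi$.

**Part (b).** Regular graphs of any degree $\mathsf d\ge3$ and arbitrarily large girth exist (Erdős and Sachs, 1963). Take one with girth greater than $2R+3$, with $k$ vertices and $m=\mathsf dk/2$ edges. Set $G(\epsilon)_{ij}=\epsilon_i\epsilon_j$ for each edge $ij$. In the graph on coordinates, join each edge coordinate to its two vertex coordinates, and leave the last coordinate isolated. Each coordinate of the optimal $D$ is the conditional mean given the radius-$R$ neighborhood.

On the first quarter, the vertex coordinates are pure noise. The edges in any such neighborhood form a forest, so their parities are independent uniform signs. Hence $D_1=D_1^*$, and the term containing $\alpha'$ equals $m\Lambda'$.

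On the third quarter, multiplying the signs of the two adjacent vertex coordinates recovers each parity except with probability $2e^{-B^2/2}$. Thus $\mathbb E\|\alpha G-D_1\|^2\le8me^{-B^2/2}$. Altogether,
$$|g-m\kappa_0|=O\big(me^{-B^2/4}+mB^2/\mathsf d+\sqrt m\big).$$
Choose $B$ and then $\mathsf d$ as sufficiently large absolute constants. Since $m\ge\mathsf d$, this gives $g\ge m\kappa_0/2$.

In both parts $d\le3m$, so we may take $\kappa=\kappa_0/6$. ∎
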